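# The Smoothed Complexity of LPBoost

Claude

*Autonomous unpublished manuscript*

## Abstract

LPBoost solves the soft margin optimization problem by column generation. In experiments it is usually faster than ERLPBoost, C-ERLPBoost, and MLPBoost, but it has no comparable iteration bound. We determine how far noise in the data can explain its speed.

Suppose that the margin of each of the $m$ examples receives a Gaussian offset of standard deviation $\sigma$. We show that the error of the unmodified LPBoost after $t$ iterations is $\tilde O\big(\frac1{\sigma t}+\sqrt{D/(\sigma\nu)}\big)$, where $\nu$ is the capping parameter and $D$ is the capacity of the hypothesis class. Both terms are tight up to logarithmic factors over a polynomial range of parameters. No booster can improve the first, and LPBoost can stall near the second for superpolynomially many iterations. Finally, noise alone is not enough. We construct a class on which LPBoost with a max-edge weak learner takes $2^{\Omega(m)}$ iterations after *every* perturbation of a fixed inverse-polynomial size.

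## 1 Introduction

The $\ell_1$-norm regularized soft margin optimization problem asks for a convex combination of hypotheses whose $\nu$ smallest margins have the largest possible average. It is a linear program (LP) with one column per hypothesis. Since the class is usually too large to list, boosting algorithms obtain the columns one at a time from a weak learner.

The simplest such algorithm is LPBoost [7], which repeatedly solves the LP over the columns seen so far. It can take $\Omega(m)$ iterations on $m$ examples [18]. ERLPBoost [19] and C-ERLPBoost [16] add an entropy term and reach error $\epsilon$ in $O(\epsilon^{-2}\ln(m/\nu))$ iterations, but they run much longer in practice.

Mitsuboshi, Hatano, and Takimoto [13] showed that all three are Frank-Wolfe algorithms. LPBoost is the one whose objective is not smooth, so the Frank-Wolfe rate does not apply to it. They proposed MLPBoost, which protects LPBoost with regularized steps. Plain LPBoost remained the fastest overall in their experiments, and they asked for a faster booster with a guarantee. We ask whether LPBoost itself has a guarantee once the data are noisy, in the sense of smoothed analysis [17].

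This paper has three contributions. The first is a convergence rate for LPBoost on smoothed instances (Theorem 1). It holds for every weak learner, even one that sees the noise. It also gives an algorithm for arbitrary data. When $\nu$ is large enough, adding random offsets once and running LPBoost attains the iteration bound of ERLPBoost (Corollary 1).

The second is a pair of matching lower bounds (Theorems 2 and 3). In the worst case, LPBoost converges as fast as any booster can until its error is about $\sqrt{D/(\sigma\nu)}$, and then it stalls. For constant $\sigma$ and $\nu/m$, this is the usual order $\sqrt{D/m}$ of the sampling error.

The third is an exponential lower bound that survives every small perturbation (Theorem 4). The shadow vertex simplex method has smoothed complexity polynomial in the dimension, in $1/\sigma$, and in the logarithm of the number of constraints [3]. Theorem 4 shows that column generation with exact pricing has no such bound.

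Table 1 summarizes the results.

**Table 1.** Guarantees for soft margin boosting. Logarithmic factors are omitted in the two rows with Gaussian noise.

| Algorithm | Instance | Bound |
|---|---|---|
| ERLPBoost, C-ERLPBoost, MLPBoost | worst case | $O(\epsilon^{-2}\ln\frac m\nu)$ iterations [19, 16, 13] |
| LPBoost | worst case | $\Omega(m)$ iterations [18] |
| LPBoost | Gaussian offsets | error $\frac1{\sigma t}+\sqrt{\frac D{\sigma\nu}}$ (Theorems 1–3) |
| LPBoost | Gaussian entries | error at most $\frac1{\sigma\sqrt t}+(\frac D{\sigma^2\nu})^{1/3}$ (Theorem 1) |
| LPBoost | every small perturbation of one class | $2^{\Omega(m)}$ iterations (Theorem 4) |

## 2 Basic definitions

Fix $m\ge2$ labeled examples. We identify a hypothesis with its column of margins (label times prediction), so a class is a set $\mathcal H\subset[-1,1]^m$. For $\nu\in[1,m]$, let $\mathcal P^m_\nu=\{d\in[0,1/\nu]^m:\|d\|_1=1\}$. The *edge* of $h$ under $d$ is $d^\top h$. The *soft margin* of $z\in\mathbb R^m$ is
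$$\Gamma(z)=\min_{d\in\mathcal P^m_\nu}d^\top z .$$
Soft margin optimization maximizes $\Gamma$ over the convex hull $\mathrm{CH}(\mathcal H)$. The letters $c,C$ denote positive absolute constants, and $o(1)$ refers to $m\to\infty$.

We call $d$ a *minimizer for $z$* if it attains $\Gamma(z)$. Every minimizer has a *threshold* $\rho$ such that $d_i=1/\nu$ if $z_i<\rho$ and $d_i=0$ if $z_i>\rho$. In particular, at most $\nu$ coordinates lie below $\rho$. The function $\Gamma$ is nearly smooth wherever few coordinates lie near the threshold.

**Lemma 1.** *Let $d$ be a minimizer for $z$ with threshold $\rho$. If $\|u\|_\infty\le r$, then*
$$\Gamma(z+u)\ge\Gamma(z)+d^\top u-\frac r\nu\,\#\{i:|z_i-\rho|\le r\}.$$

*Proof.* For $d'\in\mathcal P^m_\nu$, we have $(d'-d)^\top(z+u)=\sum_i(d_i'-d_i)(z_i-\rho+u_i)$. The $i$th term is at least $|d'_i-d_i|(|z_i-\rho|-r)$. This is nonnegative if $|z_i-\rho|>r$, and at least $-r/\nu$ otherwise. ∎

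### 2.1 LPBoost

Given $d_t\in\mathcal P^m_\nu$, a weak learner with guarantee $g$ returns $h_{t+1}\in\mathcal H$ with $d_t^\top h_{t+1}\ge g$. Its choice may depend on the whole instance and on the past. A *max-edge* weak learner returns a hypothesis of largest edge, and in that case $g$ is the optimal soft margin.

LPBoost starts from the uniform distribution $d_0$. For $t\ge1$, it computes
$$d_t\in\arg\min_{d\in\mathcal P^m_\nu}\max_{k\le t}d^\top h_k,\qquad z_t\in\arg\max_{z\in\mathrm{CH}(h_1,\dots,h_t)}\Gamma(z).$$
By LP duality the two values agree, and $d_t$ is a minimizer for $z_t$. The *error* $\epsilon_t=g-\Gamma(z_t)$ is nonincreasing. All our results hold for every choice among optimal solutions.

### 2.2 Smoothed instances

An adversary chooses $\mathcal H$, which is then perturbed with a parameter $\sigma\in(0,1]$ in one of two ways.

- **Offset noise.** One vector $\xi\sim N(0,\sigma^2I_m)$ is added to every column. The *capacity* $D$ is the logarithm of the least number of $\ell_\infty$-balls of radius $1/m$ that cover $\mathcal H$.
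- **Entrywise noise.** The class is finite, and every entry of every column receives independent $N(0,\sigma^2)$ noise. Here we set $D=\ln|\mathcal H|$.

Edges, guarantees, and errors refer to the perturbed columns. For offset noise, $D\le\ln|\mathcal H|$, and a binary class of VC dimension $V$ has $D=O(V\ln m)$.

## 3 Related work

LPBoost is Kelley's cutting-plane method [10] applied to edge minimization. Kelley's method has an exponential worst case [14, Section 3.3.2], and so does the related double oracle method [20]. These constructions and that of Warmuth et al. [18] use exactly specified data. We know of no earlier smoothed analysis of LPBoost. A recent empirical study of LP-based boosters is [2].

Smoothed analysis of the simplex method began with Spielman and Teng [17]; see [3] for recent bounds. Bach et al. [4] analyze the bound perturbations used by LP solvers, which resemble our offsets. Rademacher and Shu [15] study smoothed condition numbers for Frank-Wolfe methods. Christ and Yannakakis [5] prove lower bounds for policy iteration under all small perturbations of the nonzero parameters. Theorem 4 has the same form, but it also perturbs the zero entries.

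It is well known that averaging over random perturbations smooths a convex function [8, 1], and Lan [11] uses this in a Frank-Wolfe method. LPBoost sees only one perturbation, and its objective stays piecewise linear. We show that this objective is nearly smooth at all sparse combinations, and then use the Frank-Wolfe recursion [9, 13].

Theorem 2 adapts the usual sparsity lower bound [9]. Our counters use the inequalities that describe lexicographic order on the cube [12]. The error correction in Theorem 4 is bisection with redundancy, an idea familiar from analog-to-digital conversion [6].

## 4 Main results

### 4.1 A convergence rate for LPBoost

Let $\Lambda=1+\sqrt{2\ln(m/\nu)}$. The next lemma, proved in Appendix A.1, says that noisy margins do not crowd around a threshold.

**Lemma 2.** *Let $z\in\mathbb R^m$ have independent Gaussian coordinates with standard deviations at least $s$. Let $\eta=\Lambda/s$ and $0<\Delta\le\nu$. With probability at least $1-\frac{4m}\Delta e^{-\Delta/16}$, for all $a\in\mathbb R$ and $\ell\in[0,1/\eta]$,*
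$$\#\{i:z_i<a\}\le\nu\quad\Longrightarrow\quad\#\{i:a\le z_i\le a+\ell\}\le16\eta\ell\nu+4\Delta .$$

**Theorem 1 (A convergence rate for LPBoost).** *Let $t\ge1$, $\delta\in(0,1)$, and $K=D+\ln(m/\delta)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all weak learners.*

*(a) Under offset noise,*
$$\epsilon_t\le C\left(\frac\Lambda{\sigma t}+\sqrt{\frac{\Lambda K}{\sigma\nu}}\right).$$

*(b) Under entrywise noise with $\sigma^{-2}\ge2\ln(4m|\mathcal H|/\delta)$,*
$$\epsilon_t\le C\left(\frac\Lambda{\sigma\sqrt t}+\Big(\frac{\Lambda^2K}{\sigma^2\nu}\Big)^{1/3}\right).$$

*Proof.* In case (b), all perturbed entries lie in $[-2,2]$ with probability at least $1-\delta/2$, and we work on this event. In both cases, any two columns are then within $\ell_\infty$-distance $4$. Hence $\epsilon_k\le d_k^\top(h_{k+1}-z_k)\le4$ for all $k$.

Fix an integer $T\ge1$. Put $s=\sigma$ in case (a) and $s=\sigma/\sqrt T$ in case (b), and let $\eta=\Lambda/s\ge1$. We show that, for a large constant $C_0$,
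$$\epsilon_T\le\epsilon:=\max\left\{\frac{2^{14}\eta}T,\ \frac{C_0TK}\nu\right\}.\tag{1}$$
We may assume $\epsilon<4$, which gives $T\le m$.

Before the noise is drawn, take a $1/m$-cover of $\mathcal H$ of size $e^D$. In case (b), take $\mathcal H$ itself. Form all convex combinations of $T$ of its members whose weights are multiples of $m^{-2}$. There are at most $(2m^2e^D)^T$ such *net vectors*.

After the perturbation, each net vector has independent Gaussian coordinates with standard deviation at least $s$. In case (b), this holds because a weight vector $w$ with at most $T$ nonzero entries has $\|w\|_2\ge T^{-1/2}$. Every convex combination of at most $T$ perturbed columns is within $3/m$ of a net vector. Apply Lemma 2 with $\Delta=\epsilon\nu/32\ge C_0TK/32$. By a union bound, its conclusion holds for all net vectors with probability at least $1-\delta/2$.

Suppose that $\epsilon_T>\epsilon$, and fix $k<T$. Let $\rho$ be the threshold of $d_k$, and put
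$$\lambda=\frac{\epsilon_k}{2^{12}\eta},\qquad r=4\lambda .$$
Then $4r\le1/\eta$ and $r\ge16/T\ge3/m$. So some net vector $z'$ is within $r$ of $z_k$, and at most $\nu$ of its coordinates lie below $\rho-2r$. Lemma 2 for the interval $[\rho-2r,\rho+2r]$ gives
$$\#\{i:|z_{k,i}-\rho|\le r\}\le64\eta r\nu+\epsilon\nu/8 .$$
LPBoost does at least as well as the Frank-Wolfe step $z_k+\lambda(h_{k+1}-z_k)$. By Lemma 1,
$$\epsilon_k-\epsilon_{k+1}\ge\lambda\epsilon_k-2^{10}\eta\lambda^2-\frac{\lambda\epsilon}2\ge\frac{\epsilon_k^2}{2^{14}\eta}.$$
Thus $1/\epsilon_{k+1}\ge1/\epsilon_k+1/(2^{14}\eta)$. Since $\epsilon_1\le4$, we get $\epsilon_T\le2^{14}\eta/T\le\epsilon$, a contradiction. This proves (1).

Both claims are trivial if $K>\nu$. Otherwise, use $\epsilon_t\le\epsilon_T$ with
$$T=\min\big\{t,\lceil(\Lambda\nu/(\sigma K))^{1/2}\rceil\big\}\ \text{ in (a)},\qquad T=\min\big\{t,\lceil(\Lambda\nu/(\sigma K))^{2/3}\rceil\big\}\ \text{ in (b)}.\qquad∎$$

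The proof also applies when $g$ is the smallest edge observed during the run. So it bounds the gap in the usual stopping criterion as well.

The booster can draw the offsets itself. They change only the right-hand side of the soft margin LP, and the weak learner is called as before.

**Corollary 1.** *Let the weak learner have guarantee $g$ on an arbitrary unperturbed class of capacity $D$. Let $\epsilon\in(0,1]$, and suppose that $\nu\ge C\Lambda^2K/\epsilon^3$. Run LPBoost with offsets of standard deviation $\sigma=\epsilon/(4\Lambda)$. With probability at least $1-2\delta$, after $O(\epsilon^{-2}\ln(em/\nu))$ iterations its weights have soft margin at least $g-\epsilon$ on the unperturbed data.*

*Proof.* Every $d\in\mathcal P^m_\nu$ has relative entropy at most $\ln(m/\nu)$ from the uniform distribution. Hence, for all $b>0$,
$$b\,d^\top\xi\le\ln\frac m\nu+\ln\Big(\frac1m\sum_ie^{b\xi_i}\Big).$$
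Taking expectations and optimizing $b$ gives $\mathbb E\max_dd^\top\xi\le\sigma(\Lambda-1)$. Since $\|d\|_2\le\nu^{-1/2}$, Gaussian concentration gives $\max_d|d^\top\xi|\le\sigma\Lambda=\epsilon/4$, except with probability $2e^{-\nu/2}\le\delta$. The offsets then change each edge and each soft margin by at most $\epsilon/4$. Apply Theorem 1(a) with target error $\epsilon/2$. ∎

For a finite class, the condition on $\nu$ can always be met by repeating every example, at the cost of a larger LP. This multiplies $m$ and $\nu$ by the same factor and leaves the problem unchanged.

### 4.2 Matching lower bounds

In this subsection, $m$ is even and sufficiently large, $\nu=m/2$, and we use offset noise. The first term of Theorem 1(a) is optimal among all boosters, even with a max-edge weak learner. The proof is in Appendix A.2.

**Theorem 2.** *Let $\sigma^{-2}\le t\le c\sigma^{-1}\sqrt{m/\ln m}$. There is a class of at most $80t$ binary hypotheses such that, with probability at least $0.9$, every convex combination of $t$ of them has soft margin at least $c/(\sigma t)$ below the optimum.*

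The second term is specific to LPBoost, since the regularized boosters reach any error $\epsilon$ in $O(\epsilon^{-2})$ iterations here.

**Theorem 3.** *Let $4m^{1/3}\ln^2m\le D\le\sigma^3m$ and $2\le t\le2^{m^{1/4}}$. There is a class of capacity at most $D$ such that, with probability $1-o(1)$, some weak learner forces LPBoost to have*
$$\epsilon_t\ge\frac c{\ln^2t}\sqrt{\frac D{\sigma m\ln m}} .$$

The weak learner works in two phases. In the first, each hypothesis carries a sparse correction that cancels the noise on a few examples. Together these corrections create a large optimal face. In the second phase, LPBoost counts in binary on that face.

**The class.** Let $b=\lfloor D/(3\ln m)\rfloor$ and $r=\lceil\log_2t\rceil$. For a small absolute constant $c_0$, let $k$ be the largest even integer with $k^2\le c_0m/(\sigma b)$. Put $\kappa=kb/m$. The assumptions give $b\ge m^{1/3}\ln m$ and
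$$k\ge\sigma^{-2},\qquad\sigma k\kappa\le c_0,\qquad\kappa\ge\tfrac12\sqrt{\tfrac{c_0b}{\sigma m}},\qquad(k+r+1)\ln m=o(\kappa^2m).\tag{2}$$
For the last relation, note that $\kappa^2m=k\cdot\kappa b$ with $\kappa b=\Omega(\ln^{3/2}m)$, and that $\kappa^2m=\Omega(b)$.

Draw $u_1,\dots,u_k,v_1,\dots,v_r$ independently and uniformly from $\{\pm1\}^m$. Let $\mathcal H$ consist of all vectors in $[-1,1]^m$ that differ in at most $b$ coordinates from a member of $\operatorname{span}(\mathbf 1,u_j,v_1,\dots,v_r)$ for some $j$. It has a $1/m$-cover of size $km^b(3m)^{b+r+2}\le e^D$.

**The face.** Let
$$z^*=\xi+\frac1{16k}\sum_{j=1}^ku_j .$$
Sort the examples by $z^*_i$, and let $W$ be the middle $kb$ of them. Define $d^*\in\mathcal P^m_\nu$ to be $2/m$ below $W$, $1/m$ on $W$, and $0$ above $W$. Put $\gamma=d^{*\top}\xi$.

For a vector $u$ and a number $\beta$, let $h(u,\beta)=u+(\beta-d^{*\top}u)\mathbf 1$. Its perturbed edge under $d$ is
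$$\gamma+\beta+(d-d^*)^\top(u+\xi).\tag{3}$$
Split $W$ into sets $W_1,\dots,W_k$ of size $b$. Let $p_j$ equal $-2kz^*$ on $W_j$ and $0$ elsewhere. Define
$$h^{(0)}=h(0,0),\qquad h^{(j)}=h(u_j/8+p_j,\,0)\quad(1\le j\le k).$$
Let $Q$ be the set of $d\in\mathcal P^m_\nu$ under which all of $h^{(0)},\dots,h^{(k)}$ have edge exactly $\gamma$. Finally, let $y_i(d)=\frac{4r}\kappa(d-d^*)^\top v_i$.

**Lemma 3.** *With probability $1-o(1)$ over $\xi$ and the sign vectors, the following hold.*

1. *We have $z_i^*<0$ below $W$, $z_i^*>0$ above $W$, and $|z_i^*|\le40\sigma\kappa$ on $W$.*
2. *The edge of $h^{(0)}$ under the uniform distribution is at least $\gamma+\kappa$. So is the edge of $\mathbf 1$ under every $d\in\mathcal P^m_\nu$.*
3. *Let $1\le j\le k$, and let $z$ agree outside $W$ with a member of $\xi+\operatorname{span}(\mathbf 1,u_1,\dots,u_{j-1},v_1,\dots,v_r)$. Under every minimizer for $z$, the edge of $h^{(j)}$ is at least $\gamma+\kappa$.*
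4. *The image $y(Q)$ contains $[-1,1]^r$.*

The proof is in Appendix A.3.

*Proof of Theorem 3.* By averaging, fix sign vectors for which Lemma 3 holds with probability $1-o(1)$ over $\xi$. Item 1 and (2) give $\|p_j\|_\infty\le80c_0\le1/8$, so each $h^{(j)}$ lies in $\mathcal H$.

Give weight $1/2$ to $h^{(0)}$ and weight $1/(2k)$ to each other $h^{(j)}$. By (3), the average edge is $\gamma+(d-d^*)^\top z^\circ$, where $z^\circ$ is $z^*$ with its entries on $W$ replaced by zero. By item 1,
$$(d-d^*)^\top z^\circ\ge0\quad\text{for all }d\in\mathcal P^m_\nu.\tag{4}$$
So the LP over these $k+1$ hypotheses has value $\gamma$ and optimal set $Q$. On $Q$ we have $(d-d^*)^\top\xi=0$.

Put $\epsilon=\kappa/(16r^2)$. We encode an inequality $\sum_{i\in S}y_i\ge\beta$, with $\beta\in\{0,1\}$, by the hypothesis $h(-\frac1{4r}\sum_{i\in S}v_i,\ \epsilon\beta)\in\mathcal H$. Its edge on $Q$ is
$$\gamma+\epsilon\Big(\beta-\sum_{i\in S}y_i\Big).$$
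Suppose that some such hypotheses are added, and that their inequalities have a common solution in $Q$. Then the value stays $\gamma$, and the optimal set consists of these solutions.

The weak learner returns the following list in order:

- the hypotheses $h^{(0)},\dots,h^{(k)}$;
- the inequalities $y_1\ge0,\dots,y_r\ge0$;
- for each nonzero $a\in\{0,1\}^r$ in increasing lexicographic order, the inequality $y_i+\sum_{j<i:\,a_j=0}y_j\ge1$, where $i$ is the position of the last $1$ in $a$.

To break ties, it replaces each $h(u,\beta)$ in the list by $h(u+\sum_i\zeta^iv_i,\beta)$ for a small $\zeta>0$. This adds the same function $\frac\kappa{4r}\sum_i\zeta^iy_i(d)$ to every edge. The list gives finitely many LPs. So, for small enough $\zeta$, each of their optimal solutions lexicographically minimizes the original objective, then $y_1$, then $y_2$, and so on. We also choose $\zeta$ so that all hypotheses stay in $\mathcal H$ and no edge changes by more than $\epsilon/4$.

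We claim that every answer has edge at least $g=\gamma+\epsilon/2$. For the first part of the list, this follows from items 2 and 3. For the rest, it suffices to show that the current solution violates the next inequality by at least $1$.

Just before $y_i\ge0$ is returned, item 4 shows that the lexicographic minimum has $y_1=\dots=y_{i-1}=0$ and $y_i\le-1$. After these $r$ inequalities, the minimum is $y=0$.

After the inequalities for all strings up to $a$, the minimum is $y=a$. Indeed, a binary string that violates the inequality of $a'$ is smaller than $a'$, so $a$ is feasible. Conversely, let a feasible $y$ agree with $a$ before position $i$. If $a_i=0$, then $y_i\ge0$. If $a_i=1$, then the inequality of $a_1\cdots a_i0\cdots0$ gives $y_i\ge1$. Finally, $a$ violates the inequality of its successor by exactly $1$. This proves the claim.

On any query where the next entry of the list fails, and after the list ends, the weak learner returns $\mathbf 1$. So it has guarantee $g$ against every booster. The list has more than $2^r\ge t$ entries, and the LP value stays at most $\gamma+\epsilon/4$ along it. Hence $\epsilon_t\ge\epsilon/4$, and (2) gives the theorem. ∎

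### 4.3 A lower bound that survives every perturbation

The weak learner of Theorem 3 knows the noise. We now show that a large class can make even the max-edge weak learner cancel it.

**Theorem 4.** *For all large $m$ and every integer $\nu\in[1,m/2]$, there is a class of at most $2^m$ hypotheses with the following property. If each entry of each column is changed in any way by at most $m^{-35}$, then LPBoost with a max-edge weak learner needs $2^{\Omega(m)}$ iterations to reach error $m^{-6}$.*

In particular, the conclusion holds with probability $1-o(1)$ in both noise models when $\sigma\le m^{-36}$. On the same instances, ERLPBoost needs only polynomially many iterations.

Our counter needs costs that decrease exponentially, far below the noise. We obtain them as reduced costs. An LP solution reveals the sign of each reduced cost, since the variable sits at its lower or upper bound. The most violated constraint then applies a correction of the opposite sign. A logarithmic number of corrections makes room for the next group of bits.

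**The program.** Let $p=\lceil2\log_2m\rceil$, $\theta=4^{-p}$, and $\omega_i=2\theta^3(2/3)^{i-1}$. Let $q=O(p)$ be the least integer with $\omega_{q+1}\le\theta^6/2$. The variables $x_1,\dots,x_N$ form $L=\lfloor m/(30(p+q+1))\rfloor$ consecutive *levels*. Each level consists of $p$ *bits*, then $q$ *cleaners*, then one *launcher*. Thus $N\le m/30$, $pL=\Omega(m)$, and $N\theta=o(N^{-2})$.

Put $\pi_l=4^{-i}$ if $l$ is the $i$th bit of its level, and $\pi_l=\theta^2$ otherwise. Let $\pi^{(j)}$ be $\pi$ restricted to level $j$, with $\pi^{(L+1)}=0$. Each variable has a set of *tails* $\tau\in\mathbb R^N$:

- a bit has the tail $0$;
- the $i$th cleaner of a level has every tail with entries $\pm\omega_i/(2\theta^2)$ on later levels and $0$ elsewhere;
- the launcher of level $j$ has the tail $\theta\pi^{(j+1)}$.

All tails satisfy $\|\tau\|_\infty\le\theta$. For each variable $l$, tail $\tau$ of $l$, and set $S\subset[l-1]$, there is a *cut* with *head* $l$:
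$$x_l+2\sum_{i\in S}x_i\ \ge\ \tfrac12+\tau^\top\big(x-\tfrac12\mathbf 1\big).\tag{5}$$
Its *priority* is $\frac12+\frac lN+\frac{|S|}{2N^2}$ if $l$ is a bit, and $3-\frac lN+\frac{|S|}{2N^2}$ otherwise.

The program minimizes $f^\top x$, where $f=\pi^{(1)}$, subject to $x\ge0$, the upper bounds $x_l\le1$, and the cuts. Write each cut and upper bound as $a^\top x\ge\beta$. We allow every entry of $f$, $a$, and $\beta$ to be perturbed by at most $\theta^7$. The constraints $x\ge0$ stay exact.

The *cutting process* starts with the bounds alone. It repeatedly takes an optimal solution $x$ of the current program and adds a cut of largest *score*, defined as priority times $\beta-a^\top x$. It never removes a cut. Appendix A.4 proves the following reduction.

**Lemma 4.** *There is a class of at most $2^m$ hypotheses such that each perturbation in Theorem 4 yields a perturbed program with the following property. From iteration $N+1$ on, LPBoost with a max-edge weak learner performs the cutting process, and $\Gamma(z_t)$ equals a constant plus $m^{-4}\nu^{-1}$ times the current optimal value. This continues as long as the current program has optimal multipliers at most $1$, and each of its optimal solutions lies in $[0,2]^N$ and violates a cut.*

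**Stacks.** A *stack* of height $k$ has one constraint for each $l\le k$. It is either a cut with head $l$, in which case $l$ is *set*, or the constraint $x_l\ge0$ for a bit $l$, in which case $l$ is *unset*. For each cut on the stack, $S$ must be the set of all unset bits before its head.

Let $a_l$ be the coefficient vector of the $l$th constraint, with the term $2\sum_{i\in S}e_i$ removed. Then $a_l$ is within $\theta^7$ of $e_l-\tau_l$ entrywise, where $\tau_l$ is its tail (zero if $l$ is unset). Since $N\theta=o(1)$, these vectors are diagonally dominant. So, for $i\le k$ and any vector $v$, there is a unique $R_iv\in v+\operatorname{span}(a_1,\dots,a_i)$ that vanishes on $[i]$, and
$$\|R_iv-v\|_\infty\le2\max_{l\le i}|v_l|.\tag{6}$$
The *reduced costs* are $r^i=R_if$, with $r^0=f$. The vector $r^i$ is obtained from $r^{i-1}$ by subtracting a multiple of $R_{i-1}a_i$. By (6),
$$r^i_l=r^{i-1}_l+r^{i-1}_i\big(\tau_{i,l}+O(\theta^7)\big)\qquad(l>i).\tag{7}$$

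Call an entry of $r^i$ *large* if its absolute value exceeds $\theta^6\|r^i\|_\infty/100$. A stack is *sound* if, for each cleaner $i$ on it and each $l$ in a later level with $r_l^{i-1}$ large, the signs of $\tau_{i,l}$ and $r^{i-1}_l$ are opposite.

**Lemma 5.** *For a sound stack of height $k$, there are positive numbers $s_1=1,s_2,\dots$ with $s_{j+1}\le2\theta^3s_j$ and the following property. Let $0\le i\le\min\{k,N-1\}$, and let $j$ be the level of $i+1$. Then $\|r^i\|_\infty\le s_j$, and $r^i_l=(1+O(\theta))\pi_ls_j$ for every $l>i$ in level $j$.*

*Proof.* We show by induction that, at the start of level $j$,
$$\|r^i-s_j\pi^{(j)}\|_\infty\le\theta^3s_j.\tag{8}$$
This holds for $j=1$. Tails vanish on their own level. By (7), the remaining entries of level $j$ therefore move by only $O(N\theta^7)s_j$ while that level is processed. Since $\pi_l\ge\theta^2$, they equal $(1+O(\theta))\pi_ls_j$.

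After the bits, the entries on later levels are at most $\omega_1s_j$ in absolute value. Suppose that they are at most $\omega_bs_j$ before the $b$th cleaner. By (7), this cleaner moves each of them by $(\frac12+o(1))\omega_bs_j$. A large entry moves against its sign. Any other entry starts at no more than $\theta^6s_j/100\le\omega_bs_j/50$. In both cases the new absolute value is at most $\frac23\omega_bs_j=\omega_{b+1}s_j$.

After all the cleaners, these entries are at most $\theta^6s_j/2$. Let $l$ be the launcher, and put $s_{j+1}=\theta r_l^{l-1}=(1+O(\theta))\theta^3s_j$. Then (7) gives (8) for level $j+1$. The bound $\|r^i\|_\infty\le s_j$ holds throughout because $\pi_l\le1/4$. ∎

**Lemma 6.** *Suppose that the current program contains the cuts of a sound stack of height $k$, and that each of its other cuts has a set variable in its $S$. Then the program has optimal multipliers at most $1$, and every optimal solution $x$ satisfies the following.*

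1. *All coordinates lie in $[0,1+o(1)]$. Unset bits equal $0$, and set variables equal $\frac12+O(N\theta)$.*
2. *Let $l>k$, and let $r^k_l$ be large. Then $x_l=0$ if $r_l^k>0$, and $x_l=1+o(1)$ if $r_l^k<0$.*

*Proof.* Minimize $f^\top x$ subject to the stack constraints as equalities and the bounds on the variables $l>k$. This auxiliary program is feasible, since we can set the later variables to zero. By diagonal dominance, all its feasible points satisfy item 1. They also satisfy the other current cuts, since the left side of (5) is at least $1-o(1)$ for these. So an auxiliary optimum $x^\circ$ is feasible for the current program.

At most one bound of each later variable is tight at $x^\circ$. Hence LP duality gives $f=\sum_{l=1}^N\lambda_la_l$. Here, for $l>k$, the vector $a_l$ belongs to a bound on $x_l$, we have $\lambda_l\ge0$, and the bound is tight if $\lambda_l>0$. Put $\tau_l=0$ for $l>k$. Applying $R_i$ and (6) gives
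$$r^i=\sum_{l>i}\lambda_l\big(\pm e_l-\tau_l+O(\theta^7)\big)\qquad(0\le i\le k),\tag{9}$$
where the error is entrywise and the minus sign occurs exactly for upper bounds. By diagonal dominance, $\max_{l>i}|\lambda_l|\le2\|r^i\|_\infty$. In particular, all $|\lambda_l|\le1$.

For $l\le k$ in level $j$, read coordinate $l$ of (9) with $i=l-1$. Lemma 5 gives $\lambda_l=(1+o(1))\pi_ls_j>0$. Restoring the terms $2\sum_{i\in S}e_i$ changes only the multipliers of unset bits. For such a bit $l$, the multiplier becomes
$$\lambda_l-2\sum_{i>l,\ i\text{ set}}\lambda_i\ \ge\ \big(1-\tfrac23-o(1)\big)\pi_ls_j>0 .$$
Indeed, the later bits of the level have total $\pi$-weight at most $\pi_l/3$. All other set variables after $l$ contribute $O(N\theta^2)s_j=o(\pi_ls_j)$.

These multipliers prove that $x^\circ$ is optimal for the current program. By complementary slackness, every optimal solution is tight on the stack, which gives item 1. Finally, (9) with $i=k$ gives $r_l^k=\pm\lambda_l+O(N\theta^7)\|r^k\|_\infty$. A large entry therefore forces a positive multiplier on the corresponding bound, which gives item 2. ∎

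*Proof of Theorem 4.* We show by induction that the cutting process maintains a stack as in Lemma 6, starting from the empty stack. Let $k$ be its height.

By item 1, every cut has violation at most $\frac12+O(N\theta)$. The violation is at most $O(N\theta)$ if the head or a member of $S$ is set. It equals $\frac12+O(N\theta)$ if the head and all members of $S$ are zero. Priorities that differ do so by at least $1/(2N^2)$, which dominates these error terms.

*Case $k<N$.* Let $l$ be the first variable after $k$ that is not a bit. The variables $k+1,\dots,l$ lie in one level. By Lemma 5 their reduced costs are large and positive, so these variables are zero. Every earlier variable that is not a bit is set. Hence the chosen cut has head $l$, and its $S$ consists of the unset bits together with $k+1,\dots,l-1$. Push these bits as unset, and then push the cut.

Suppose that $l$ is a cleaner, and that $r_i^{l-1}$ is large for some $i$ in a later level. Pushing unset bits only zeroes their own reduced costs, so $r^k_i=r_i^{l-1}$ is also large. By item 2, $x_i-\frac12$ has the opposite sign and has absolute value $\frac12+o(1)$. Giving $\tau_i$ that sign rather than the other gains $\Omega(\theta^4)$ in violation, while the perturbation contributes only $O(N\theta^7)$. The chosen cut therefore has that sign, and the stack stays sound.

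*Case $k=N$.* If all bits are set, we stop. Otherwise, the head of the chosen cut is the last unset bit $l$, and its $S$ consists of all earlier unset bits. Truncate the stack to height $l-1$ and push the cut. The stack stays sound.

It remains to check a collected cut that is no longer on the stack. Let $i$ be the smallest head of any cut added after it. Then $i$ is smaller than its head. Since that cut was added, position $i$ has stayed on the stack and has changed exactly once, from unset to set. So $i$ belongs to its $S$ and is now set. This completes the induction, and Lemma 4 applies.

Each occurrence of the second case sets the last unset bit, and the following steps restore all later bits as unset. Thus the $pL$ bits count in binary, and the first bit is set only at the $2^{pL-1}$th increment. Before that time, $f^\top x\le\sum_{i\ge2}4^{-i}+o(1)=\frac1{12}+o(1)$. Afterwards, $f^\top x\ge\frac18-o(1)$. By Lemma 4, for $2^{\Omega(m)}$ iterations the soft margin is at least $m^{-4}/(25\nu)>m^{-6}$ below a value that is attained later. ∎

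## 5 Conclusion

We showed that LPBoost recovers a Frank-Wolfe rate on noisy data, for as long as the hypotheses it has collected cannot fit the noise. Under offset noise, this gives its worst-case error up to factors logarithmic in $m$ and $t$, for $\nu=m/2$, $t\ge\sigma^{-2}$, and the parameter range of Theorem 3. Without a limit on capacity, its smoothed complexity is exponential.

Some questions remain. Theorem 3 uses real-valued hypotheses and a weak learner that knows the noise, and we do not know whether the same threshold holds for max-edge weak learners. We also do not know whether Theorem 1(b) is tight, or whether Theorem 4 holds at constant accuracy.

## A Technical lemmas and proofs

Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

### A.1 Proof of Lemma 2

The Mills ratio bound gives $\phi(x)\le(1+\max\{-x,0\})\Phi(x)$. For $x<1-\Lambda$, we have $\phi(x)\le\nu/m$. Hence $\phi(x)\le\Lambda\Phi(x)+\nu/m$ for all $x$. The function $G(a)=\mathbb E\,\#\{i:z_i<a\}$ therefore satisfies $G'\le\eta(G+\nu)$.

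Partition $\mathbb R$ into $\lceil m/\Delta\rceil$ intervals, called cells, with the same expected count $\Delta'\in[\Delta/2,\Delta]$. By Chernoff bounds, with the stated probability every cell contains between $\Delta'/2$ and $2\Delta'$ coordinates.

If at most $\nu$ coordinates lie below $a$, then $G(a)\le2\nu+\Delta'\le3\nu$. Thus
$$G(a+\ell)-G(a)\le4\nu(e^{\eta\ell}-1)\le8\eta\ell\nu .$$
So $[a,a+\ell]$ meets at most $8\eta\ell\nu/\Delta'+2$ cells, each with at most $2\Delta'$ coordinates. ∎

### A.2 Proof of Theorem 2

Let $n=80t$, and let $U\in\{\pm1\}^{m\times n}$ be uniformly random. The assumptions imply $t\le m$. For $\nu=m/2$,
$$\Gamma(z)=\frac1m\sum_iz_i-\min_\rho\frac1m\sum_i|z_i-\rho| .$$
With probability $1-o(1)$, the median of $\xi$ lies in $[-1,1]$. For $z=\xi+Uw$ with $w$ in the simplex, we may then restrict $\rho$ to $[-2,2]$.

By symmetrization and the contraction inequality for Rademacher averages, the expected largest deviation of these two averages from their means, over all such $w$ and $\rho$, is $O(\sqrt{\ln n/m})$. The coordinates of $z$ are symmetric, so $\mathbb E|z_1-\rho|$ is smallest at $\rho=0$. Let $\psi(a)=\mathbb E|N(0,1)+a|$ and $S_w=(Uw)_1$. With probability at least $0.9$, for all $w$,
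$$\big|\Gamma(\xi+Uw)+\sigma\,\mathbb E\,\psi(S_w/\sigma)\big|\le C\sqrt{\ln m/m}.\tag{10}$$
Fix a matrix $U$ for which (10) holds with probability at least $0.9$ over $\xi$.

Since $\psi$ is even and $\psi''=2\phi$,
$$0.24\min\{a^2,1\}\le\psi(a)-\psi(0)\le0.4a^2 .$$
If $w$ has at most $t$ nonzero entries, then $\mathbb ES_w^2\ge1/t$. Also $\mathbb ES_w^4\le3(\mathbb ES_w^2)^2$, so the Paley–Zygmund inequality gives $\Pr[S_w^2\ge1/(2t)]\ge1/12$. As $t\ge\sigma^{-2}$,
$$\sigma\big(\mathbb E\,\psi(S_w/\sigma)-\psi(0)\big)\ge\frac1{100\sigma t}.$$
For uniform $w$, the same quantity is at most $0.4/(\sigma n)=1/(200\sigma t)$. The theorem follows from (10) when $c$ is small. ∎

### A.3 Proof of Lemma 3

The constants in $O(\kappa)$ below do not depend on $c_0$. By (2), $\kappa\le c_0\sigma$ and $\ln m=o(\kappa^2m)$.

We use the following fact twice, with the convention $\operatorname{sign}0=1$. Let $I\subset[m]$, and let $F$ be a subspace of dimension at most $k+r+1$. Let $u$ be a uniform sign vector independent of both. With probability at least $1-m^{-2}$,
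$$\Big|\sum_{i\in I}u_i\operatorname{sign}f_i\Big|\le C\sqrt{|I|(k+r+1)\ln m}\quad\text{for all }f\in F.\tag{11}$$
This follows from Hoeffding's inequality, since $F$ has at most $(m+1)^{k+r+1}$ sign patterns by Sauer's lemma.

*Item 1.* Let $s=z^*-\xi$. Each $s_i$ has variance $1/(256k)\le\sigma^2/256$, so $|s_i|\le\sigma$ with probability at least $1/2$. The density of $z_i^*$ is therefore at least $\phi(2)/(2\sigma)\ge1/(40\sigma)$ on $[-\sigma,\sigma]$. It is also symmetric, so $\Pr[z_i^*<-40\sigma\kappa]\le\frac12-\kappa$. By Hoeffding's inequality, fewer than $(1-\kappa)m/2$ coordinates lie below $-40\sigma\kappa$, and more than $(1-\kappa)m/2$ lie below $0$. The same holds on the positive side.

*Item 2.* Let $\alpha=\mathbb E[u_{j,i}\operatorname{sign}z_i^*]$ and $Z=z_i^*-u_{j,i}/(16k)$. Then $\alpha=\Pr[|Z|<1/(16k)]$. The density of $Z$ lies between $1/(40\sigma)$ and $0.4/\sigma$ on $[-\sigma,\sigma]$. Hence
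$$\frac\kappa{320c_0}\le\frac1{320\sigma k}\le\alpha\le\frac\sigma{20}.\tag{12}$$

Outside $W$, we have $md_i^*=1-\operatorname{sign}z_i^*$. Hoeffding's inequality gives $d^{*\top}u_j=-\alpha+O(\kappa)$ for all $j$. Let $d^\xi$ be the minimizer for $\xi$. It is independent of the $u_j$, so $d^{\xi\top}u_j=O(\kappa)$ for all $j$. Thus $(d^\xi-d^*)^\top s=\alpha/16+O(\kappa)$.

Now apply (4), which uses only item 1, to $d^\xi$. For every $d\in\mathcal P^m_\nu$, we obtain
$$(d-d^*)^\top\xi\ge(d^\xi-d^*)^\top\xi\ge-\alpha/16-O(\kappa).\tag{13}$$
This proves the claim about $\mathbf 1$, whose edge is $\gamma+1+(d-d^*)^\top\xi$.

By the law of large numbers, $(d_0-d^\xi)^\top\xi/\sigma$ tends to $\sqrt{2/\pi}$. So the edge of $h^{(0)}$ under $d_0$ is at least $\gamma+\sigma/2-\alpha/16-O(\kappa)\ge\gamma+\kappa$.

*Item 3.* Let $d$ be a minimizer for $z$ with threshold $\rho$. Outside $W$, the vector $z-\rho\mathbf 1$ agrees with some
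$$f\in\xi+\operatorname{span}(\mathbf 1,u_1,\dots,u_{j-1},v_1,\dots,v_r).$$
Since $\xi$ has a density, almost surely no such $f$ has more than $k+r$ zero coordinates. So $md_i=1-\operatorname{sign}f_i$ for all but $O(\kappa m)$ coordinates.

The linear span of these vectors $f$ is independent of $u_j$. By (11) with $I=[m]$ and by (2), we get $d^\top u_j=O(\kappa)$. Also $(d-d^*)^\top p_j=O(\kappa)$. By (3) and (13), the edge of $h^{(j)}$ is at least
$$\gamma+\alpha/8-\alpha/16-O(\kappa).$$
By (12), this is at least $\gamma+\kappa$ when $c_0$ is small.

*Item 4.* Fix $i\le r$. Let $F$ be spanned by $\mathbf 1$, $\xi$, the vectors $u_j/8+p_j$, and the vectors $v_{i'}$ with $i'\ne i$. Both $F$ and $W$ are independent of $v_i$. By (11) with $I=W$ and by (2), each $f\in F$ disagrees in sign with $v_i$ on at least $|W|/4$ coordinates of $W$. So the $\ell_1$-distance from $v_i$ to $F$ on $W$ is at least $|W|/4$.

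By LP duality, some $x\in[-1,1]^m$ supported on $W$ is orthogonal to $F$ and has $x^\top v_i=|W|/4$. The points $d^*\pm x/m$ lie in $Q$, and $y$ maps them to $\pm re_i$. Since $y(Q)$ is convex, it contains the $\ell_1$-ball of radius $r$, and hence $[-1,1]^r$. ∎
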